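# Sense Here, Step There: Minimax Regret of Adaptive Gradient Sensing for Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ASEBO algorithm of Choromanski, Pacchiano, Parker-Holder and Tang lowers the variance of evolution strategy gradient estimators by learning where to sense. We determine how fast this can be learned. In our model a learner sees one exact directional derivative of each of $T$ gradients in $\mathbb R^d$. It must return an unbiased estimate along a direction drawn before the answer is seen. Its regret is its total variance in excess of the best fixed sensing rule.

Call a learner *aligned* if, like the ASEBO estimator, it steps along the direction that it sensed. Alignment costs nothing when the gradient covariance is known. We prove that it changes the order of the minimax regret when the covariance must be learned.

- Take i.i.d. Gaussian gradients with a two-level spectrum, a hidden $r$-dimensional active subspace, and an optimal sensing probability bounded away from $0$ and $1$. As $T\to\infty$, the regret is $\Theta(V\sqrt{dr^2T})$ for aligned learners and $\Theta(Vdr^2\log T)$ for general ones. Here $V$ is the optimal second moment per round.
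- For arbitrary gradients in the unit ball, $d\ge3$ and $T\ge d^3$, the regret is $\Theta(d^2T^{2/3})$ for aligned learners and $\Theta(d^{5/2}T^{1/2})$ for general ones.

## 1 Introduction

An evolution strategy (ES) perturbs the parameters of a blackbox function in a random direction, measures the response, and moves along that same direction [14, 17]. With isotropic perturbations, the gradient estimator has about $d$ times the second moment of the gradient itself.

ASEBO [4] reduces this factor by maintaining an active subspace [5]. It senses inside the subspace with probability $p$, and in the orthogonal complement otherwise. Two theorems, both about the estimator with one sensing direction, support the design. Theorem 3.2 of [4] finds the best $p$ and the resulting variance. Theorem 3.3 of [4] learns $p\in[\beta,1-\beta]$ with average regret of order $T^{-1/2}$ after $T$ queries. Both hold the gradient fixed and take the subspace as given.

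We ask what regret is possible when the gradient changes and the whole sensing distribution, including the subspace, has to be learned. The answer depends on a convention that ASEBO inherits from ES: the direction of the update is the direction that was sensed. The minimax regrets are as follows.

| Gradient stream | Aligned learners | General learners |
|---|---|---|
| Gaussian, hidden active subspace (Assumption 1), fixed $\beta$, $T\to\infty$ | $V\sqrt{dr^2T}$ | $Vdr^2\log T$ |
| Arbitrary, norm at most $1$, all $d\ge3$ and all $T$ | $\min\{dT,\ d^2T^{2/3}\}$ | $\min\{dT,\ d^{5/2}T^{1/2}\}$ |

So once the subspace is unknown, no aligned learner improves the exponent in [4], even on stationary Gaussian gradients. On arbitrary streams, no aligned learner can keep that exponent. Separating the two directions removes both obstacles, with no additional queries.

As in the main term of the analysis in [4], we use one exact directional derivative per gradient and require unbiasedness. Our lower bounds do not cover batches of directions applied to one gradient, which the implementation of ASEBO uses. Nor do they cover biased estimators such as Guided ES [13].

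**Fixed versus learned sensing.** The optimal fixed rule is a matrix form of Neyman allocation, and we do not claim it as new. Cooijmans and Martens [6] optimize the noise shape of rank-one unbiased estimators for recurrent networks. Ma and Huang [12] characterize minimum-variance perturbations for two-point estimators. Sholokhov and Rogozin [18] analyze ellipsoidal sampling with a supplied matrix. Our subject is the regret of learning the rule. To our knowledge, neither the separation nor the rates in the table were known.

**Sensing versus importance sampling.** Borsos, Krause and Levy [2] compete with the best distribution on a fixed finite set, such as the coordinate axes. Their regret grows as $T^{2/3}$ with bandit feedback and as $T^{1/2}$ with full information. The exponent $2/3$ also appears in the stratified sampling lower bound of Carpentier and Munos [3]. See [7] for adaptive Neyman allocation in experiments. Our benchmark also optimizes over the basis, which can lower it by a factor $d$. Our aligned lower bounds allow every sensing direction. Our general learner attains the exponent $1/2$ from one scalar per round.

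**Sensing versus bandit PCA.** Kotłowski and Neu [11] observed that sampling eigenvectors reveals only the diagonal of an unknown matrix. We borrow from them sampling with random signs and the log-determinant potential. Blanchard, Ostrovskii and Saha [1] settled the minimax regret of that problem up to logarithms. Their proof includes a query bound of order $dr^2$ for subspace estimation; see also [16]. In bandit PCA the loss is bounded and linear in a density matrix, whereas ours is unbounded and linear in its inverse.

Our lower bounds use the van Trees method [9]. They also use the idea, familiar from dynamic pricing [10], of bounding information by regret.

## 2 Adaptive Gradient Sensing

### 2.1 Preliminaries

In round $t$ the environment chooses a gradient $g_t\in\mathbb R^d$, which may depend on earlier rounds. Using its history and fresh randomness, the learner draws three objects:

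- a *sensing direction* $a_t\neq0$;
- a unit *update direction* $b_t$;
- a measurable function $\phi_t:\mathbb R\to\mathbb R$.

It then observes $y_t$ and outputs $\hat g_t$, where
$$y_t=a_t^\top g_t,\qquad \hat g_t=\phi_t(y_t)\,b_t .$$
The response $y_t$ is the limit of an antithetic difference as the smoothing parameter tends to zero.

We call the conditional law of $(a_t,b_t,\phi_t)$ a *rule*. Every rule must be unbiased: $\mathbb E[\phi(a^\top g)b]=g$ for every $g$ that the environment is allowed to choose. A learner is *aligned* if $a_t$ is always parallel to $b_t$. The estimator of [4, Section 3] is aligned, because each of its sensing directions is an eigenvector of its correction matrix.

Define
$$L_T=\mathbb E\sum_{t\le T}\|\hat g_t\|^2,\qquad \Sigma_T=\mathbb E\sum_{t\le T}g_tg_t^\top,\qquad V(\Sigma)=(\operatorname{tr}\Sigma^{1/2})^2 .$$
The *regret* is $L_T-V(\Sigma_T)$. Lemma 3.1 shows that $V(\Sigma_T)$ is the infimum of the total second moment over fixed rules. Passing from second moments to variances subtracts $\operatorname{tr}\Sigma_T$ from both terms, so it leaves the regret unchanged.

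We write $\mathcal R_T^{\rm al}$ and $\mathcal R_T^{\rm gen}$ for the minimax regret over aligned learners and over all learners, who may know $T$. For symmetric $X$ and $Y\succ0$, put
$$\chi^2(X,Y)=\|Y^{-1/2}(X-Y)\|_F^2=\operatorname{tr}(Y^{-1}X^2)-2\operatorname{tr}X+\operatorname{tr}Y .$$
The letters $c,C$ denote positive universal constants.

### 2.2 Exploration at no cost in variance

Many distributions of $b$ share the same matrix $P=\mathbb E\,bb^\top$. With the sensing direction $a=P^{-1}b$ they all give the same variance, but they reveal different information. Algorithm 1 picks one whose single response also gives an unbiased estimate $Z$ of $gg^\top$.

> **Algorithm 1: Sensing**
>
> **Input:** $P=\sum_ip_ie_ie_i^\top\succ0$ of trace $1$, with $(e_i)$ orthonormal.
>
> Draw independent uniform signs $\eta_i,\xi_i$. Set
> $$m_i=1+\tfrac14\Big(\xi_i-\sum_jp_j\xi_j\Big),\qquad u=\sum_i\eta_i\sqrt{m_i}\,e_i .$$
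> In the basis $(e_i)$, set $W_{ii}=4\xi_i+p_i$ and $W_{ij}=\eta_i\eta_j/(2\sqrt{m_im_j})$ for $i\ne j$.
>
> **Oblique rule.** Sense $a=P^{-1/2}u$. Return $\hat g=yP^{1/2}u$ and $Z=y^2P^{1/2}WP^{1/2}$.
>
> **Aligned rule with rate $\gamma\in[0,\frac12]$.** With probability $\gamma$, sense $a=P^{-1/2}u$ and return $\hat g=0$ and $Z=\gamma^{-1}y^2P^{1/2}WP^{1/2}$. Otherwise draw $i$ with probability $p_i$, sense $a=e_i$, and return $\hat g=ye_i/((1-\gamma)p_i)$ and $Z=0$.

The oblique rule perturbs most strongly in the directions where it steps least.

### 2.3 The Algorithm

For $\nu\ge0$ and $s>0$, let $f_\nu(s)$ be the larger of $1$ and the positive solution $h$ of $h+\nu h^2=s$. We apply $f_\nu$ to matrices through their eigenvalues.

> **Algorithm 2: Learning the sensing matrix**
>
> **Hyperparameters:** the oblique rule, in which case set $\gamma=1$, or the aligned rule with rate $\gamma>0$.
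>
> Set $\kappa=\gamma/(400d^2)$, $H_1=I$ and $\tau_1=4d$. For $t=1,2,\dots$:
>
> 1. Run Algorithm 1 with $P_t=H_t/\operatorname{tr}H_t$ to obtain $\hat g_t$ and $Z_t$.
> 2. Set $\tilde H_t=H_t+\kappa Z_t$.
> 3. Let $\nu_t\ge0$ be least such that $\operatorname{tr}f_{\nu_t}(\tilde H_t)\le\tau_t$.
> 4. Set $H_{t+1}=f_{\nu_t}(\tilde H_t)$ and $\tau_{t+1}=\tau_t\sqrt{1+\nu_t}$.

Like ASEBO, this maintains a decaying covariance estimate. Here the decay is quadratic, so large eigenvalues are forgotten faster. The trace budget $\tau_t$ grows only when decay occurs, and this coupling keeps logarithms out of the regret.

## 3 Theoretical Results

We consider two alternative assumptions on the stream. Proofs of the lemma and the theorems are in the Appendix.

**Assumption 1 (hidden active subspace).** The $g_t$ are i.i.d. $\mathcal N(0,\rho^2\Pi+\Pi^\perp)$. Here $\Pi$ is an unknown orthogonal projection of rank $r$, and $\Pi^\perp=I-\Pi$. The parameters $1\le r\le d/2$ and $\rho\ge2$ are known, and for some $\beta>0$,
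$$p_*:=\frac{\rho r}{\rho r+d-r}\in[\beta,1-\beta].$$

**Assumption 2 (bounded gradients).** The $g_t$ are arbitrary, possibly adaptive, with $\|g_t\|\le1$.

**Lemma 3.1.** *For every unbiased rule, $P=\mathbb E\,bb^\top$ is positive definite with trace $1$, and $\mathbb E\|\hat g\|^2\ge g^\top P^{-1}g$. For every such $P$, some aligned rule attains equality for all $g$. If $\Sigma\neq0$ is positive semidefinite and $P_*=\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$, then*
$$\operatorname{tr}(\Sigma P^{-1})=V(\Sigma)\big(1+\chi^2(P_*,P)\big).\tag{1}$$
*The infimum of (1) over $P$ is $V(\Sigma)$.*

Under Assumption 1, the optimal second moment per round is
$$V=(\rho r+d-r)^2=\big(\sqrt{r\,s_{\rm act}}+\sqrt{(d-r)\,s_\perp}\big)^2,$$
where $s_{\rm act}$ and $s_\perp$ are the mean squared norms of the two components of the gradient. It is attained by sensing in the active subspace with probability $p_*$. This is the optimum of [4, Theorem 3.2], without the terms "$+2$" caused by the random length of a Gaussian direction. For fixed $\beta$, it improves on isotropic sensing by a factor of order $d/r$.

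### 3.1 Learning the active subspace

**Theorem 3.2.** *Under Assumption 1, put $N=dr^2$. For every $T\ge1$,*
$$\mathcal R_T^{\rm al}\ge c\beta\,V\min\{T,\sqrt{NT}\},\qquad \mathcal R_T^{\rm gen}\ge c\beta\,VN\log(1+T/N).$$
*For all $T$ above a threshold depending on $d,r,\rho$,*
$$\mathcal R_T^{\rm al}\le\frac C\beta\,V\sqrt{NT},\qquad \mathcal R_T^{\rm gen}\le\frac C\beta\,VN\log T .$$

The gap has a simple cause. An aligned rule is nearly optimal only if its directions lie close to the active subspace or to its complement. To first order, such directions are insensitive to a rotation of the subspace. We show that the Fisher information an aligned learner collects is at most $9\rho^2/V$ times its regret.

### 3.2 Arbitrary gradient streams

**Theorem 3.3.** *Under Assumption 2, the following hold for all $d\ge3$ and $T\ge1$.*

1. *Algorithm 2 with the oblique rule, which does not use $T$, satisfies*
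$$\sqrt{L_T}\le\operatorname{tr}\Sigma_T^{1/2}+160\,d^2 .$$
2. *Up to universal constant factors,*
$$\mathcal R_T^{\rm al}\asymp\min\{dT,\ d^2T^{2/3}\},\qquad \mathcal R_T^{\rm gen}\asymp\min\{dT,\ d^{5/2}T^{1/2}\}.$$
*Both lower bounds hold already for i.i.d. streams.*

Since $\operatorname{tr}\Sigma_T^{1/2}\le\sqrt{dT}$, part 2 shows that the additive term in part 1 has the optimal order.

All four lower bounds also hold for estimators $\phi_t(y_t)b_t+k_t$ with a control variate $k_t$ drawn before the response. The odd part of such an estimator, as a function of $g_t$, is an unbiased rule in our model. Our hard distributions are symmetric, so taking the odd part does not increase the second moment.

**Corollary 3.4.** *Let $F_t$ be convex, differentiable and $1$-Lipschitz, each chosen before the learner's randomness in round $t$. Let $\mathcal K$ be a closed convex set of diameter $D$. With one directional derivative of $F_t$ at $\theta_t$ per round, one can choose $\theta_t\in\mathcal K$ so that for every fixed $\theta\in\mathcal K$,*
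$$\mathbb E\sum_{t\le T}\big(F_t(\theta_t)-F_t(\theta)\big)\le\sqrt2\,D\big(\operatorname{tr}\Sigma_T^{1/2}+160d^2\big),\qquad g_t=\nabla F_t(\theta_t).$$

*Proof.* Run projected gradient descent on the $\hat g_t$, with step sizes $D(2\sum_{s\le t}\|\hat g_s\|^2)^{-1/2}$ and no move while the sum is zero. For any input vectors, this method satisfies $\sum_t\hat g_t^\top(\theta_t-\theta)\le D(2\sum_t\|\hat g_t\|^2)^{1/2}$ [15]. Take expectations, and apply convexity, unbiasedness, Jensen's inequality and Theorem 3.3. ∎

The leading term has the form of the regret bound for full-matrix AdaGrad [8], which observes whole gradients.

## 4 Conclusion

For unbiased estimators with one query per gradient, stepping along the sensed direction is optimal when the gradient covariance is known and suboptimal when it must be learned. We determined the cost in a stationary active subspace model and in the worst case. The results are theoretical, and we have not optimized the constants. The minimax regret for batches of directions, and for a non-vanishing smoothing parameter, is left open.

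# APPENDIX

## 5 Proofs of the Theoretical Results

### 5.1 Sensing rules and their moments

**Proof of Lemma 3.1.** The trace of $P$ is $\mathbb E\|b\|^2=1$. If $Pv=0$, then $v^\top\hat g=0$ almost surely for every $g$, so unbiasedness forces $v=0$. By Cauchy–Schwarz,
$$g^\top P^{-1}g=\mathbb E[\phi(y)\,b^\top P^{-1}g]\le\big(\mathbb E\phi(y)^2\big)^{1/2}\big(g^\top P^{-1}g\big)^{1/2}.$$
The aligned rule of Algorithm 1 with $\gamma=0$ attains equality.

Identity (1) follows from $\Sigma=V(\Sigma)P_*^2$ and the definition of $\chi^2$. To approach the infimum, take $P=(1-s)P_*+sI/d$ and let $s\downarrow0$. ∎

**Lemma 5.1.** *In Algorithm 1, for $d\ge2$ and every $h\in\mathbb R^d$:*

1. $\mathbb E\,uu^\top=I$ *and* $u^\top Pu=1$.
2. $\mathbb E[(u^\top h)^2W]=hh^\top$.
3. $(u^\top h)^2\le\frac32d\|h\|^2$ *and* $\mathbb E(u^\top h)^4\le7\|h\|^4$.
4. $|W_{ij}|\le1$ *for* $i\ne j$, *and* $\|W\|_F\le4d$.

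*Proof.* We have $m_i\in[\frac12,\frac32]$, $\mathbb Em_i=1$ and $\sum_ip_im_i=1$. This gives part 1 and the first bound in part 3. Conditionally on $\xi$, the fourth moment of the Rademacher sum $u^\top h$ is at most $3(\sum_im_ih_i^2)^2\le\frac{27}4\|h\|^4$.

Part 4 follows from $m_i\ge\frac12$ and $|W_{ii}|\le5$, which give $\|W\|_F^2\le d^2+24d\le16d^2$.

For part 2 with $i\ne j$, use $\mathbb E[(u^\top h)^2\eta_i\eta_j\mid\xi]=2\sqrt{m_im_j}\,h_ih_j$. On the diagonal, $\mathbb E[(u^\top h)^2\mid\xi]=\sum_jm_jh_j^2$ and $\mathbb E[m_j(4\xi_i+p_i)]=\delta_{ij}$. ∎

Taking $h=P^{-1/2}g$ shows that the oblique rule is unbiased, with second moment $g^\top P^{-1}g$. The aligned rule is unbiased, with second moment
$$g^\top P^{-1}g/(1-\gamma)\le(1+2\gamma)\,g^\top P^{-1}g .$$
Both rules have $\mathbb EZ=gg^\top$, provided that $\gamma>0$ in the aligned case.

### 5.2 Low variance requires information about the subspace

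In this subsection $\mathbb R^n$ is a fixed subspace of $\mathbb R^d$. Let $\Pi$ be a uniformly random projection of $\mathbb R^n$ of rank $1\le r\le n/2$, and let $\Pi^\perp$ be its complement in $\mathbb R^n$. Both are extended by zero to $\mathbb R^d$.

Fix an orthonormal basis $(e_i)$ of $\mathbb R^n$. For $i<j$, let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ denote the derivative at $s=0$ along $e^{s\Omega_{ij}}\Pi e^{-s\Omega_{ij}}$.

For a symmetric matrix $Q$ on $\mathbb R^n$ and $f(\Pi)=\operatorname{tr}(Q\Pi)$,
$$\sum_{i<j}(\partial_{ij}f)^2=4\|\Pi^\perp Q\Pi\|_F^2,\qquad \sum_{i<j}\partial_{ij}^2f=2(r\operatorname{tr}Q-nf).\tag{2}$$
The first identity follows from $\partial_{ij}f=-2(\Pi Q-Q\Pi)_{ij}$. For the second, use $\partial_{ij}^2\Pi=\Omega_{ij}^2\Pi-2\Omega_{ij}\Pi\Omega_{ij}+\Pi\Omega_{ij}^2$ together with
$$\sum_{i<j}\Omega_{ij}^2=-(n-1)I,\qquad \sum_{i<j}\Omega_{ij}\Pi\Omega_{ij}=\Pi-rI .$$

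Let $\mathcal Y$ be an observation whose density $q_\Pi$ is continuously differentiable in $\Pi$. Write $J=\mathbb E\sum_{i<j}(\partial_{ij}\log q_\Pi(\mathcal Y))^2$, and assume that $J$ is finite.

**Lemma 5.2.** *Let $\rho\ge2$ and $\lambda>0$. Suppose that the symmetric matrix $P_*$ preserves $\mathbb R^n$ and acts there as $\lambda(\rho\Pi+\Pi^\perp)$. Then every $P\succ0$ that is a function of $\mathcal Y$ satisfies*
$$\mathbb E\chi^2(P_*,P)\ge\frac\lambda{384}\min\Big\{n,\ \rho^2r,\ \frac{\rho^2r^2n^2}J\Big\}.$$

*Proof.* Let $(\mu_j,u_j)$ be the eigenpairs of $P$. Then
$$\chi^2(P_*,P)=\sum_j\frac{\|(P_*-\mu_jI)u_j\|^2}{\mu_j}\ge\sum_j\frac{(\rho\lambda-\mu_j)^2\|\Pi u_j\|^2+(\lambda-\mu_j)^2\|\Pi^\perp u_j\|^2}{\mu_j}.$$
For $\mu\le\frac32\lambda$ we have $(\rho\lambda-\mu)^2/\mu\ge\rho^2\lambda/24$. For $\mu>\frac32\lambda$ we have $(\lambda-\mu)^2/\mu\ge\lambda/6$.

Let $Q$ be the compression to $\mathbb R^n$ of $\sum_{\mu_j\le3\lambda/2}u_ju_j^\top$, so that $0\preceq Q\preceq I$. Put $X=\mathbb E\operatorname{tr}(Q\Pi)$ and $Y=\mathbb E\operatorname{tr}((I-Q)\Pi^\perp)$. We obtain
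$$\mathbb E\chi^2(P_*,P)\ge\frac\lambda{24}(\rho^2X+4Y).\tag{3}$$

Now let $f=\operatorname{tr}(Q\Pi)$. The law of $\Pi$ is rotation invariant, so integration by parts for each value of $\mathcal Y$ gives
$$\mathbb E\sum_{i<j}\partial_{ij}^2f=-\mathbb E\sum_{i<j}\partial_{ij}f\;\partial_{ij}\log q_\Pi .$$
Since $\mathbb E\operatorname{tr}Q=X+n-r-Y$, the left side equals $2[r(n-r)-(n-r)X-rY]$ by (2). Since $\|\Pi^\perp Q\Pi\|_F^2\le\operatorname{tr}(Q^2\Pi)\le f$, the right side is at most $2\sqrt{XJ}$. Hence
$$r(n-r)\le(n-r)X+rY+\sqrt{XJ}.$$
Therefore $X\ge r/4$, or $Y\ge(n-r)/4\ge n/8$, or $\sqrt{XJ}\ge r(n-r)/2\ge rn/4$. In each case (3) gives the claim. ∎

**The information in a transcript.** Normalize $\|a_t\|=1$, absorbing the scale into $\phi_t$. Both of our hard instances have the following structure.

Each round has a coin $\zeta_t\in\{0,1\}$, independent of $\Pi$, of the past and of the learner's draw. If $\zeta_t=0$, the conditional law of $y_t$ does not depend on $\Pi$. If $\zeta_t=1$, then
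$$y_t=\sqrt{v_t}\,w_t,\qquad v_t=1+(\rho^2-1)\|\Pi a_t\|^2 .$$
Given $\Pi$, the past, the coin and the draw, $w_t$ has a fixed $C^1$ density $\psi$. The variable $S=1+w\psi'(w)/\psi(w)$ has mean zero and satisfies $\mathbb ES^2\le4$.

Let $\mathcal Y_t$ consist of the learner's random seeds, the coins and the responses up to round $t$. With respect to a measure that does not depend on $\Pi$, its density is $\prod_{s\le t:\zeta_s=1}v_s^{-1/2}\psi(y_s/\sqrt{v_s})$. Its score is therefore a sum of the martingale differences $-\frac12\zeta_sS_s\,\partial_{ij}v_s/v_s$. By the first identity in (2), its information satisfies
$$J_t\le\sum_{s\le t}\mathbb E\left[\zeta_s\,\frac{4(\rho^2-1)^2\|\Pi a_s\|^2\|\Pi^\perp a_s\|^2}{v_s^2}\right].\tag{4}$$

In the lower bounds, $P_t$ denotes the conditional mean of $b_tb_t^\top$ given the learner's history. It is a function of $\mathcal Y_{t-1}$, and hence of every later transcript. We write $R$ for the regret averaged over $\Pi$. It is a lower bound on the learner's worst-case regret, and we may assume that it is finite.

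### 5.3 Proof of Theorem 3.2

Put $\Theta=\rho\Pi+\Pi^\perp$, $\Sigma=\Theta^2$ and $\lambda=V^{-1/2}$. Then $P_*=\lambda\Theta$, $p_*=\lambda\rho r$ and $1-p_*=\lambda(d-r)$.

**Lower bounds.** Draw $\Pi$ uniformly. Section 5.2 applies with $n=d$, $\zeta_t=1$ and Gaussian $\psi$, for which $\mathbb ES^2=2$.

Let $\mathcal E_t=\mathbb E\|\hat g_t\|^2-V$, so that $R=\sum_t\mathcal E_t$. We have $\lambda d\ge\beta$ and $\lambda\rho^2r\ge\beta$. Lemmas 3.1 and 5.2 therefore give
$$\mathcal E_t\ge V\,\mathbb E\chi^2(P_*,P_t)\ge\frac{\beta V}{384}\min\Big\{1,\frac{\rho^2N}{J_t}\Big\}.\tag{5}$$

*General learners.* Write $s_t=\|\Pi a_t\|^2$. Since $v_t^2\ge4(\rho^2-1)s_t$, inequality (4) gives $J_t\le\rho^2t$. Also $\min\{1,N/t\}\ge N/(N+t-1)$. Summing (5) yields
$$R\ge\frac{\beta V}{384}\,N\log(1+T/N).$$

*Aligned learners.* Write $g_t=\Theta z_t$, with $z_t$ standard Gaussian. Unbiasedness gives $\mathbb E[\phi_t(y_t)\,b_t^\top z_t]=\mathbb E\,g_t^\top z_t=\sqrt V$, and we have $\mathbb E(b_t^\top z_t)^2=1$. Thus
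$$\mathcal E_t=\mathbb E\big(\phi_t(y_t)-\sqrt V\,b_t^\top z_t\big)^2 .$$

Condition on $\Pi$, the history, the learner's draw and $y_t=(\Theta a_t)^\top z_t$. This fixes $\phi_t(y_t)$. Because $b_t=\pm a_t$, the conditional variance of $b_t^\top z_t$ is
$$1-\frac{(a_t^\top\Theta a_t)^2}{\|\Theta a_t\|^2}=\frac{(\rho-1)^2s_t(1-s_t)}{v_t}.$$
Consequently $\mathcal E_t\ge V\,\mathbb E[(\rho-1)^2s_t(1-s_t)/v_t]$. Compare this with (4), using $v_t\ge1$ and $4(\rho+1)^2\le9\rho^2$. For every $t\le T$,
$$J_t\le9\rho^2R/V .$$
Summing (5) now gives $R/V\ge\frac{\beta T}{384}\min\{1,NV/(9R)\}$. Hence $R\ge\frac{\beta V}{384}\min\{T,\sqrt{NT}\}$.

**Upper bounds.** Here $O(\cdot)$ and $o(\cdot)$ may depend on $d,r,\rho$, but not on $\Pi$.

Start from any rank-$r$ projection $\Pi_1$. In round $t$, run the oblique rule with $P_t=\lambda(\rho\Pi_t+\Pi_t^\perp)$. Let $\Pi_{t+1}$ project onto $r$ leading eigenvectors of $\bar Z_t=\frac1t\sum_{s\le t}Z_s$. With $\delta_t=\operatorname{tr}(\Pi^\perp\Pi_t)=\frac12\|\Pi_t-\Pi\|_F^2$, a direct calculation gives
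$$\chi^2(P_*,P_t)=\lambda(\rho-1)^2(1+1/\rho)\,\delta_t.\tag{6}$$

Put $\Delta_t=\bar Z_t-\Sigma$, and split $\Pi_{t+1}-\Pi$ into blocks according to $\Pi$. Its diagonal blocks are semidefinite, with traces $-\delta_{t+1}$ and $\delta_{t+1}$. Each off-diagonal block has Frobenius norm at most $\sqrt{\delta_{t+1}}$. From $\operatorname{tr}(\bar Z_t(\Pi_{t+1}-\Pi))\ge0$ we get
$$(\rho^2-1)\delta_{t+1}\le2\|\Delta_t\|\,\delta_{t+1}+2\|\Pi^\perp\Delta_t\Pi\|_F\sqrt{\delta_{t+1}} .$$

The matrices $Z_s-\Sigma$ are martingale differences with bounded conditional fourth moments. So $\mathbb E\|\Delta_t\|^4=O(t^{-2})$, and the event $\|\Delta_t\|>(\rho^2-1)/4$ has probability $O(t^{-2})$. Using $\delta_{t+1}\le r$ on that event, and $\Pi^\perp\Sigma\Pi=0$, we obtain
$$\mathbb E\delta_{t+1}\le\frac{16}{(\rho^2-1)^2t^2}\sum_{s\le t}\mathbb E\|\Pi^\perp Z_s\Pi\|_F^2+O(t^{-2}).\tag{7}$$

In particular $\mathbb E\delta_t\to0$. Replacing $\Pi$ by $\Pi_s$ in the $s$-th summand therefore changes it by $o(1)$. By Lemma 5.1 and the Gaussian fourth moment,
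$$\|\Pi_s^\perp Z_s\Pi_s\|_F^2\le y_s^4\,\rho\lambda^2r(d-r),\qquad \mathbb Ey_s^4\le21\,\mathbb E\big(\operatorname{tr}(\Sigma P_s^{-1})\big)^2=21\lambda^{-4}+o(1).$$
Substitute these bounds into (7) and (6). Since $(\rho-1)^2(1+1/\rho)\le(\rho^2-1)^2/\rho^2$,
$$\mathbb E\chi^2(P_*,P_{t+1})\le\frac{336\,r(d-r)/(\rho\lambda)+o(1)}t\le\frac{336N/\beta+o(1)}t.\tag{8}$$
By (1), the regret is at most $(336/\beta+o(1))VN\log T$.

For an aligned learner, run the same procedure with the aligned rule and $\gamma=\frac12$ for $T_1=\lceil\sqrt{NT}\rceil$ rounds. The second moment of $Z_s$ doubles, so (8) holds with $672$ in place of $336$. These rounds contribute regret $VT_1+O(\log T_1)$. Afterwards freeze $P_{T_1+1}$ and use $\gamma=0$, which contributes at most $VT(672N/\beta+o(1))/T_1$. The total is at most $(673/\beta+o(1))V\sqrt{NT}$. ∎

### 5.4 Regret guarantees for Algorithm 2

For $H,K\succ0$ define
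$$\Psi(H,K)=\operatorname{tr}(K^{-1}H)-\log\det(K^{-1}H)+\operatorname{tr}H^{-1}.$$
This function is convex in $H$, and $\Psi\ge d$ because $s-\log s\ge1$.

**Lemma 5.3.** *If $H,K\succeq I$, then $\Psi(H,K)\le3d+\chi^2(H,K)$.*

*Proof.* Let $\chi=\|K^{-1/2}(H-K)\|_F$. Cauchy–Schwarz gives $\operatorname{tr}(K^{-1}H)\le d+\sqrt d\,\chi$.

Let $s_i$ be the singular values of $A=K^{1/2}H^{-1/2}$. The matrix $A-A^{-\top}=K^{-1/2}(K-H)H^{-1/2}$ has singular values $|s_i-1/s_i|$. Therefore
$$-\log\det(K^{-1}H)=2\sum_i\log s_i\le\sum_i|s_i-1/s_i|\le\chi\|H^{-1/2}\|_F\le\sqrt d\,\chi .$$
Since $\operatorname{tr}H^{-1}\le d$, we conclude that $\Psi\le2d+2\sqrt d\,\chi\le3d+\chi^2$. ∎

**Theorem 5.4.** *Under Assumption 2 and for $d\ge2$, Algorithm 2 is well defined and satisfies*
$$\mathbb E\sum_{t\le T}g_t^\top P_t^{-1}g_t\le\Big(\operatorname{tr}\Sigma_T^{1/2}+\frac{160d^2}{\sqrt\gamma}\Big)^2 .$$

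*Proof.* Fix $\alpha\in(0,1)$ and a deterministic $P\succ0$ of trace $1$. We compare $H_t$ with the moving target
$$K_t=I+(1-\alpha)\tau_tP .$$
Consider one round. Drop the index $t$, and use primes for round $t+1$. Inductively, $H\succeq I$, $\operatorname{tr}H\le\tau$ and $\tau\ge4d$. Put $h=H^{-1/2}g$ and $x=\|h\|^2\le1$.

*Step 1: adding the observation.* Let $\Xi=\kappa H^{-1/2}ZH^{-1/2}$, so that $\tilde H=H^{1/2}(I+\Xi)H^{1/2}$. With probability $\gamma$ we have $\Xi=(\kappa/\gamma)(u^\top h)^2W$, and otherwise $\Xi=0$. Conditionally on the past and on $g$, Lemma 5.1 gives
$$\mathbb E\Xi=\kappa hh^\top,\qquad \|\Xi\|\le\frac{6\kappa d^2}\gamma\le\frac12,\qquad \mathbb E\|\Xi\|_F^2\le\frac{112\kappa^2d^2x^2}\gamma\le\frac{\kappa x^2}3 .$$
In particular $0\prec\tilde H\preceq\frac32H$.

For $|s|\le\frac12$ we have $-\log(1+s)\le-s+s^2$ and $(1+s)^{-1}\le1-s+2s^2$. Since $H^{-1}\preceq I$,
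$$\mathbb E\Psi(\tilde H,K)-\Psi(H,K)\le\kappa\big(g^\top K^{-1}g-x-g^\top H^{-2}g\big)+3\,\mathbb E\|\Xi\|_F^2 .$$
Moreover $x^2\le\|g\|^2\,g^\top H^{-2}g\le g^\top H^{-2}g$. The noise term is thus absorbed, and
$$\mathbb E\Psi(\tilde H,K)\le\Psi(H,K)+\kappa\big(g^\top K^{-1}g-x\big).\tag{9}$$

*Step 2: decay.* Since $f_1(s)\le1+\sqrt s$, we have $\operatorname{tr}f_1(\tilde H)\le d+\sqrt{3d\tau/2}\le\tau$. So $\nu$ exists and $\nu\le1$. By continuity, $\operatorname{tr}H'=\tau$ whenever $\nu>0$.

By the definition of $f_\nu$,
$$\tilde H=H'+\nu H'^2-M,\qquad\text{where } M\succeq0\text{ and }H'M=M .$$
The gradient of $\Psi(\cdot,K)$ at $H'$ is $G=K^{-1}-H'^{-1}-H'^{-2}$. As $K\succeq I$, it satisfies $\operatorname{tr}(GM)=\operatorname{tr}(K^{-1}M)-2\operatorname{tr}M\le0$. If $\nu>0$, then using $\operatorname{tr}K=d+(1-\alpha)\tau$,
$$\operatorname{tr}(GH'^2)=\operatorname{tr}(K^{-1}H'^2)-\tau-d=\chi^2(H',K)+\alpha\tau-2d .$$
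Convexity gives $\Psi(\tilde H,K)\ge\Psi(H',K)+\nu\big(\chi^2(H',K)+\alpha\tau-2d\big)$. By Lemma 5.3,
$$(1+\nu)\Psi(H',K)\le\Psi(\tilde H,K)+\nu(5d-\alpha\tau).\tag{10}$$

*Step 3: raising the budget.* Let $\omega=\sqrt{1+\nu}$, so that $\tau'=\omega\tau$ and $K\preceq K'\preceq\omega K$. Since $\Psi\ge d$,
$$\Psi(H',K')\le\Psi(H',K)+d\log\omega\le\omega\Psi(H',K).$$
Also $\nu\tau^2=\tau'^2-\tau^2$, and $5\nu\tau=5(1+\omega)(\tau'-\tau)\le13(\tau'-\tau)$. Multiplying (10) by $\tau$ therefore gives
$$\tau'\Psi(H',K')\le\tau\Psi(\tilde H,K)+13d(\tau'-\tau)-\alpha(\tau'^2-\tau^2).\tag{11}$$

*Step 4: summation.* We use three bounds:

- $g_t^\top P_t^{-1}g_t\le\tau_tx_t$.
- $\tau_t\,g_t^\top K_t^{-1}g_t\le g_t^\top P^{-1}g_t/(1-\alpha)$.
- $\tau_1\Psi(H_1,K_1)\le4d(2d+d\log5)\le16d^2$, because $\operatorname{tr}K_1\le5d$.

Let $\Delta=\tau_{T+1}-\tau_1\ge0$. The last two terms of (11) sum to at most $13d\Delta-\alpha\Delta^2\le43d^2/\alpha$. The budget $\tau_t$ is determined before round $t$, so we may multiply (9) by it. Summing (9) and (11) over the rounds, and dropping the nonnegative final potential,
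$$\mathbb E\sum_{t\le T}g_t^\top P_t^{-1}g_t\le\frac{\operatorname{tr}(\Sigma_TP^{-1})}{1-\alpha}+\frac{64d^2}{\kappa\alpha}.$$
Take the infimum over $P$ using Lemma 3.1, and then over $\alpha$. The result is $(\operatorname{tr}\Sigma_T^{1/2}+8d/\sqrt\kappa)^2$, as claimed. ∎

**Upper bounds in Theorem 3.3.** Part 1 is Theorem 5.4 with $\gamma=1$. For part 2, note that $V(\Sigma_T)\le dT$.

If $T<d^3$, the aligned rule with $P=I/d$ and $\gamma=0$ has $L_T\le dT$.

If $T\ge d^3$, part 1 gives regret at most $Cd^{5/2}\sqrt T$. With the aligned rule, $L_T$ is at most $1+2\gamma$ times the bound in Theorem 5.4. Its regret is therefore at most
$$C\big(\gamma dT+d^{5/2}\sqrt{T/\gamma}+d^4/\gamma\big).$$
For $\gamma=\frac12(d^3/T)^{1/3}$, this is at most $Cd^2T^{2/3}$. ∎

### 5.5 Lower bounds in Theorem 3.3

**The instance.** Let $r=\lfloor d/3\rfloor\ge d/5$ and $n=2r$. Split $\mathbb R^d=\mathbb R^{d-n}\oplus\mathbb R^n$, and let $\Lambda$ be the projection onto the second summand. Draw $\Pi$ as in Section 5.2, take $\rho=2$, and put $\Theta=2\Pi+\Pi^\perp$.

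Let $z_t$ be the first $d$ coordinates of a uniform unit vector in $\mathbb R^{d+5}$. Let $\zeta_t$ be Bernoulli with mean $\epsilon^2$, where $\epsilon\in(0,1]$ is chosen below. All these variables are independent. Set
$$g_t=\tfrac12(I-\Lambda+\zeta_t\Theta)z_t .$$
Then $\|g_t\|\le1$, and the stream is i.i.d. given $\Pi$.

The square root of its covariance $\Sigma$ is $(I-\Lambda+\epsilon\Theta)/(2\sqrt{d+5})$. The numerator has trace $B=d-2r+3r\epsilon\in[d/3,2d]$. Thus $P_*$ has the form required by Lemma 5.2 with $\lambda=\epsilon/B$, and
$$V(\Sigma)\ge\frac d{96},\qquad \lambda\ge\frac\epsilon{2d},\qquad \operatorname{tr}(\Lambda P_*)\le3\epsilon .$$

**Information.** If $\zeta_t=1$, rotation invariance gives $y_t=\sqrt{v_t}\,w/2$, where $w$ has density proportional to $(1-w^2)_+^{(d+2)/2}$. The factor $\frac12$ does not affect $S$, which equals $1-(d+2)w^2/(1-w^2)$.

The variable $w^2/(1-w^2)$ is a ratio of independent chi-squared variables with $1$ and $d+4$ degrees of freedom. Hence $\mathbb ES=0$ and $\mathbb ES^2=3(d+2)/d-1\le4$. Since $v_t\ge1$ and $4\|\Pi a_t\|^2\|\Pi^\perp a_t\|^2\le\|\Lambda a_t\|^4\le\|\Lambda a_t\|^2$, inequality (4) gives
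$$J_T\le9\epsilon^2\sum_{t\le T}\mathbb E\|\Lambda a_t\|^2.\tag{12}$$

Put $\bar\chi=\frac1T\sum_t\mathbb E\chi^2(P_*,P_t)$. By Lemmas 3.1 and 5.2,
$$R\ge\frac{dT}{96}\,\bar\chi,\qquad \bar\chi\ge c\,\epsilon\min\{1,d^3/J_T\}.\tag{13}$$

**General learners.** Take $\epsilon=\min\{1,(d^3/T)^{1/2}\}$. Then (12) gives $J_T\le9d^3$, and (13) gives
$$R\ge c\,dT\epsilon=c\min\{dT,\ d^{5/2}T^{1/2}\}.$$

**Aligned learners.** Now $\mathbb E\|\Lambda a_t\|^2=\mathbb E\operatorname{tr}(\Lambda P_t)$. By Cauchy–Schwarz,
$$\operatorname{tr}\big(\Lambda(P_t-P_*)\big)\le\|\Lambda P_t^{1/2}\|_F\,\|P_t^{-1/2}(P_t-P_*)\|_F\le\tfrac12\operatorname{tr}(\Lambda P_t)+\tfrac12\chi^2(P_*,P_t).$$
So $\operatorname{tr}(\Lambda P_t)\le6\epsilon+\chi^2(P_*,P_t)$, and (12) becomes
$$J_T\le9\epsilon^2T(6\epsilon+\bar\chi).$$

Take $\epsilon=\min\{1,(d^3/T)^{1/3}\}$. Either $\bar\chi\ge\epsilon$, or $J_T\le63d^3$ and (13) gives $\bar\chi\ge c\epsilon$. In both cases,
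$$R\ge c\,dT\epsilon=c\min\{dT,\ d^2T^{2/3}\}.$$
This completes the proof of Theorem 3.3. ∎
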